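\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathop{\bf E\/}}
\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\tr}{tr}

\title{Pauli error estimation without Population Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flammia and O'Donnell showed that $O(1/\eps^2)\log(n/\eps)$ unentangled experiments determine all Pauli error rates of an $n$-qubit channel to within~$\eps$. Their proof locates the likely errors by a reduction to Population Recovery and an $n$-round branch-and-prune search. We give a proof in which two histograms do this job. A measurement in one product basis reveals half the bits of an error, a measurement in a second basis reveals the other half, and both halves of a likely error are likely. Fourier inversion then estimates the rates of the resulting $O(1/\eps^2)$ candidates.

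The bounds improve as well. The number of experiments becomes $O(1/\eps^2)\log(1/\eps)$, with no dependence on~$n$, and the classical processing exceeds the data size by a factor $O(\log(1/\eps))$ in place of $O(1/\eps)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Noise on $n$ qubits is commonly modeled by a \emph{Pauli channel},
\begin{equation}\label{eq:pauli}
  \rho \mapsto \sum_{C\in\{0,1,2,3\}^n} p(C)\,\sigma_C\rho\sigma_C ,
\end{equation}
which applies the Pauli operator $\sigma_C$ with probability $p(C)$. Twirling turns any channel into one of this form, and the resulting probabilities are called its \emph{Pauli error rates}. There are $4^n$ rates, but fewer than $1/\eps$ of them can exceed~$\eps$. The main theorem of Flammia and O'Donnell~\cite[Thm.~1]{FO21} says that these can be found and estimated efficiently with no entanglement. We give a short proof of it, with better bounds.

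\begin{theorem}\label{thm:main}
Let $0<\eps,\delta<1$. There is an algorithm that does the following, given access to an arbitrary $n$-qubit channel with Pauli error rates~$p$.
\begin{itemize}
\item It sends $m=O(1/\eps^2)\cdot\log\frac{2}{\eps\delta}$ nonadaptively chosen states through the channel, once each. Every state is uniformly distributed on $\{\ket0,\ket1,\ket+,\ket-,\ket i,\ket{-i}\}^{\otimes n}$.
\item It measures each output qubit in the eigenbasis of $\sigma_x$, $\sigma_y$, or $\sigma_z$.
\item Its classical processing takes time $O(mn\log\frac2\eps)$.
\item It returns at most $4/\eps$ pairs $(B,\widehat p(B))$. Setting $\widehat p=0$ elsewhere, we have $\|\widehat p-p\|_\infty\le\eps$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

The statement in~\cite{FO21} has $m=O(1/\eps^2)\cdot\log\frac{n}{\eps\delta}$ and time $O(mn/\eps)$. As there, arithmetic operations have unit cost. Our proof occupies \S\S\ref{sec:notation}--\ref{sec:proof}, and the only probabilistic results it quotes are the inequalities of Chebyshev and Hoeffding.

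One difference between the algorithms should be noted. The theorem in~\cite{FO21} asks that each input qubit be uniformly random, and ours are. Their inputs are in addition independent from one experiment to the next, whereas ours share randomness. No bound free of~$n$ is possible without such sharing (\S\ref{sec:final}). For readers who count independence as part of the statement, \S\ref{sec:iid} proves that version too, with the original bounds. That supplement needs no pruning either, but it is comparable in length to the original argument; our claim of simplicity concerns the proof of Theorem~\ref{thm:main}.

The dependence on $n$ also disappears from the multiplicative-precision result~\cite[Thm.~2]{FO21}.

\begin{theorem}\label{thm:mult}
Let $\eta=1-p(0^n)$, and let $0<\eps,\delta,\eta_0<1$ be given. There is an algorithm, using experiments of the same kind, that behaves as follows with probability at least $1-\delta$. Within $O(1/\eta_0)\cdot\log\frac2\delta$ experiments, processed in linear time, it either reports correctly that $\eta\le\eta_0$ or decides to continue. If it continues, it uses $m=O(\frac1{\eps^2\eta})\cdot\log\frac2{\eps\delta}$ experiments and time $O(mn\log\frac2\eps)$ to return at most $4/\eps$ pairs with $\|\widehat p-p\|_\infty\le\eps\eta$.
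\end{theorem}

\subsection{Techniques}

A Pauli error consists of $n$ bit-flip bits $x$ and $n$ phase-flip bits~$z$. Preparing and measuring every qubit in the $\sigma_z$ basis gives a sample of~$x$, and doing so in the $\sigma_x$ basis gives a sample of~$z$. If $(x,z)$ has probability above~$\eps$, then so do $x$ and $z$ separately. Pairing each frequent $x$ with each frequent $z$ therefore gives $O(1/\eps^2)$ candidates that include every likely error. Next, a single experiment with a random Pauli observable yields a $\pm1$-valued unbiased estimate of every rate at once. Hoeffding's inequality and a union bound over the candidates now give the sample bound.

Two adjustments give the rest of Theorem~\ref{thm:main}. Choosing the pair of bases at random makes the inputs uniform. Drawing the observables from random affine subspaces lets a fast Walsh--Hadamard transform evaluate all the estimates together.

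\subsection{Previous and related work}

The proof in~\cite{FO21} recasts the readouts as outputs of a classical $Z$-channel, shifted by the string whose rate is wanted. It inverts that channel with the Population Recovery estimator of Dvir, Rao, Wigderson, and Yehudayoff~\cite{DRWY12}. It then grows and prunes a list of prefixes for $n$ rounds on one batch of data, citing~\cite{PSW17} for correctness, and caches Hamming weights between rounds to meet the time bound. The proof of Theorem~\ref{thm:main} has none of these steps. In exchange it uses pairwise independence, a median, and a fast transform, all solely for the running time.

The later treatments we know of keep the original route. O'Donnell and Sharma~\cite{OS25} extend it to noisy preparation and measurement, and work on Hamiltonian and Lindbladian learning~\cite{HMG25,IRG26} imports the theorem as stated.

The ingredients of our proof are known. The closest work is that of Zhou and Gong on sparse Lindbladians~\cite{ZG26b}, which builds on their work on Hamiltonians~\cite{ZG26a}. They collect the frequent flip patterns in fixed global Pauli bases, combine the lists into candidate Pauli strings, and then estimate coefficients by randomized experiments. Our Lemma~\ref{lem:cand} is that candidate step, applied to an arbitrary channel. Abbas et al.~\cite{ACE25} had earlier read the two halves of a single Pauli string from two bases.

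Estimating a given set of rates from random Pauli observables goes back to Flammia and Wallman~\cite{FW20}, and our identity~\eqref{eq:inv} appears in~\cite[\S7]{FO21}, where it is still followed by branch-and-prune. Harper, Yu, and Flammia~\cite{HYF21} sample eigenvalues on a subspace and apply a Walsh--Hadamard transform, assuming a sparse random support. Our analysis of this step is Rackoff's pairwise-independence argument for the Goldreich--Levin theorem (see~\cite[\S2.5]{Gol01} and Levin's faster variant~\cite{Lev93}), with a median as in CountSketch~\cite{CCF02}.

Our contribution is to show that these pieces prove the whole theorem, running time included, with no assumption on the channel. We have not seen the bounds of Theorems~\ref{thm:main} and~\ref{thm:mult} stated before.

\section{Notation}\label{sec:notation}

\begin{notation}
We largely follow~\cite{FO21}. The matrices $\sigma_0,\dots,\sigma_3$ are $I,\sigma_x,\sigma_y,\sigma_z$, and $\sigma_C=\bigotimes_j\sigma_{C_j}$. Binary expansion identifies the letters $0,1,2,3$ with $\F_2^2$, whose addition we write as~$\oplus$. Put $a\star b=a_1b_2+a_2b_1\in\F_2$. This bilinear form is $1$ exactly when $a,b$ are nonzero and distinct, that is, when $\sigma_a,\sigma_b$ anticommute. For strings, put
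\[
  A\star C=(A_1\star C_1,\dots,A_n\star C_n)\in\F_2^n,
  \qquad
  \la A,C\ra=\sum_j A_j\star C_j\in\F_2 .
\]
\end{notation}

A nonzero linear form over $\F_2$ is balanced. Hence, for uniformly random $Q\in\{0,1,2,3\}^n$,
\begin{equation}\label{eq:orth}
  \E\bigl[(-1)^{\la Q,C\ra+\la Q,B\ra}\bigr]=\ind{C=B}.
\end{equation}

\begin{definition}
For a channel with Kraus operators $K_i=\sum_C\alpha_{i,C}\,\sigma_C$, the \emph{Pauli error rates} are $p(C)=\sum_i|\alpha_{i,C}|^2$.
\end{definition}

This agrees with the definition by twirling. Indeed, conjugating the Kraus operators by $\sigma_Q$ multiplies each term $\sigma_C\rho\sigma_B$ of the channel by the sign in~\eqref{eq:orth}, so averaging over $Q$ leaves~\eqref{eq:pauli}. In particular, $p$ is a probability distribution.

\begin{fact}[Hoeffding~\cite{Hoe63}]
The average of $N$ independent random variables, each confined to an interval of length~$w$, exceeds its mean by $\gamma$ or more with probability at most $\exp(-2N\gamma^2/w^2)$. The same holds for deviations below the mean.
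\end{fact}

\section{Probing a channel}\label{sec:probe}

We use only one kind of experiment, the one in~\cite{FO21}. For $A\in\{1,2,3\}^n$ and $s\in\F_2^n$, let $\ket{A,s}$ be the product state whose $j$th qubit is the $(-1)^{s_j}$-eigenvector of $\sigma_{A_j}$.

\begin{definition}
To \emph{probe in basis $A$}, choose a fresh uniform $s\in\F_2^n$, send $\ket{A,s}$ through the channel, and measure each qubit $j$ in the eigenbasis of $\sigma_{A_j}$. If the outcome is $\ket{A,s'}$, the \emph{readout} is $R=s+s'\in\F_2^n$.
\end{definition}

If $A$ is uniform, then the input is uniform on the $6^n$ product states of Theorem~\ref{thm:main}. The distribution of the readout was found in~\cite{FO21} for Pauli channels and extended by twirling. It can be computed directly for every channel.

\begin{lemma}\label{lem:probe}
The readout of a probe in basis $A$ is distributed as $A\star C$, where $C\sim p$.
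\end{lemma}

\begin{proof}
Up to a phase, $\sigma_C\ket{A,s}$ equals $\ket{A,s+A\star C}$. So the component of $K_i\ket{A,s}$ along $\ket{A,s+r}$ is $K_{i,r}\ket{A,s}$, where $K_{i,r}=\sum_{C:A\star C=r}\alpha_{i,C}\,\sigma_C$. Since $\tr(\sigma_B\sigma_C)=2^n\ind{B=C}$,
\[
  \Pr[R=r]=2^{-n}\sum_{i,s}\bigl\|K_{i,r}\ket{A,s}\bigr\|^2
  =2^{-n}\sum_i\tr\bigl(K_{i,r}^\dagger K_{i,r}\bigr)
  =\sum_{C:A\star C=r}p(C). \qedhere
\]
\end{proof}

\section{Learning the error rates}\label{sec:proof}

Call a string $B$ \emph{heavy} if $p(B)>\eps$. We first find a small set containing the heavy strings, and then estimate the rates on that set from separate data. Let $M=2^k$ be the least power of two with $M\ge64/\eps^2$, and let $t$ be the least odd integer with $t\ge8\ln\frac{6}{\eps^2\delta}$.

\subsection{Finding the candidates}

Choose $A\in\{1,2,3\}^n$ uniformly, and obtain $A'$ by applying the cycle $1\to2\to3\to1$ to each letter. Then $A'$ is uniform too. Probe $tM$ times in each of these two bases, and let $L$ and $L'$ be the respective sets of readouts with empirical frequency at least $\eps/2$. The set of \emph{candidates} is
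\[
  S=\{B: A\star B\in L\text{ and }A'\star B\in L'\}.
\]

\begin{lemma}\label{lem:cand}
The set $S$ has at most $4/\eps^2$ elements. It contains every heavy string, except with probability at most $(2/\eps)e^{-32t}$.
\end{lemma}

\begin{proof}
Only $\sigma_0$ commutes with both $\sigma_{A_j}$ and $\sigma_{A'_j}$. So the linear map $B\mapsto(A\star B,A'\star B)$ is a bijection, invertible letter by letter, and $|S|=|L||L'|\le(2/\eps)^2$.

If $B$ is heavy, then by Lemma~\ref{lem:probe} a probe in basis $A$ reads $A\star B$ with probability greater than~$\eps$. By Hoeffding, $A\star B\notin L$ with probability at most $e^{-tM\eps^2/2}\le e^{-32t}$. The same goes for~$A'$, and there are fewer than $1/\eps$ heavy strings.
\end{proof}

\subsection{Estimating their rates}

To \emph{query} a string $Q\in\{0,1,2,3\}^n$, replace its zeros by independent uniform letters of $\{1,2,3\}$, probe in the resulting basis, and return the sign $y=\prod_{j:Q_j\ne0}(-1)^{R_j}$. By Lemma~\ref{lem:probe}, $y$ is distributed as $(-1)^{\la Q,C\ra}$ with $C\sim p$. If $Q$ is uniform, then so is the basis, and~\eqref{eq:orth} gives
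\begin{equation}\label{eq:inv}
  \E\bigl[y\,(-1)^{\la Q,B\ra}\bigr]=p(B)\qquad\text{for every }B .
\end{equation}

A \emph{batch} consists of $M$ queries. Choose independent uniform $G_0,\dots,G_k\in\{0,1,2,3\}^n$. For each $u\in\F_2^k$, query $Q_u=G_0\oplus u_1G_1\oplus\dots\oplus u_kG_k$ and call the answer~$y_u$. The batch's estimate of $p(B)$ is
\begin{equation}\label{eq:T}
  T(B)=\frac1M\sum_{u\in\F_2^k}y_u\,(-1)^{\la Q_u,B\ra}.
\end{equation}
Let $q(B)$ be the median of $T(B)$ over $t$ independent batches.

\begin{lemma}\label{lem:est}
For each fixed $B$, we have $|q(B)-p(B)|\le\eps/4$ except with probability at most $e^{-t/8}$.
\end{lemma}

\begin{proof}
For $u\ne v$, the string $Q_u\oplus Q_v$ is uniform and is determined by $G_1,\dots,G_k$, while $Q_u$ is uniform conditionally on these. So the $Q_u$ are uniform and pairwise independent. Each query uses a fresh probe, so the summands in~\eqref{eq:T} are pairwise independent signs, and by~\eqref{eq:inv} each has mean $p(B)$. Chebyshev's inequality gives
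\[
  \Pr\bigl[|T(B)-p(B)|>\eps/4\bigr]\le\frac{16}{M\eps^2}\le\frac14 .
\]
The median is off by more than $\eps/4$ only if at least half the batches are. By Hoeffding, this has probability at most $e^{-t/8}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The algorithm is as follows.
\begin{enumerate}
\item Form the candidate set $S$.
\item Using separate probes, compute $q(B)$ for every $B\in S$.
\item Output the $\lfloor4/\eps\rfloor$ candidates with the largest estimates (all of them, if there are fewer), with $\widehat p(B)=q(B)$.
\end{enumerate}
It makes $m=3tM=O(1/\eps^2)\cdot\log\frac2{\eps\delta}$ probes. Each has a uniform basis, and none depends on an earlier outcome.

\paragraph{Correctness.}
The set $S$ is independent of the batches. By Lemmas~\ref{lem:cand} and~\ref{lem:est}, except with probability
\[
  (2/\eps)\,e^{-32t}+(4/\eps^2)\,e^{-t/8}\le\delta,
\]
every heavy string is a candidate and every candidate is estimated to within $\eps/4$. It remains to see that all heavy strings are then output. A heavy string has estimate above $3\eps/4$. If it were left out, then $\lfloor4/\eps\rfloor\ge2/\eps$ other strings would have estimates above $3\eps/4$, and hence rates above $\eps/2$. Those rates would sum to more than~$1$.

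\paragraph{Running time analysis.}
Radix sorting the readouts yields $L$, $L'$, and then $S$, in time $O(mn)$. For a batch, bilinearity turns~\eqref{eq:T} into
\[
  T(B)=(-1)^{\la G_0,B\ra}\;\widetilde y\bigl(\la G_1,B\ra,\dots,\la G_k,B\ra\bigr),
  \qquad\text{where }\ \widetilde y(h)=\frac1M\sum_u y_u(-1)^{u\cdot h}.
\]
The fast Walsh--Hadamard transform, which sums over $u_1,\dots,u_k$ one at a time, tabulates $\widetilde y$ in time $O(Mk)$. Each of the $M$ queries and each of the at most $M$ candidates costs a further $O(nk)$. So the $t$ batches take time $O(tMnk)=O(mn\log\frac2\eps)$. This also covers the medians, found by linear-time selection, and the sorting in step~3. \qed

\section{Multiplicative error}\label{sec:mult}

We now prove Theorem~\ref{thm:mult}. We borrow two ideas from~\cite[\S5]{FO21}: first estimate $\eta$ roughly, and then reduce the variance by subtracting the answer that a noiseless channel would give. We use the Chernoff bounds for a binomial variable~$X$: if $\E X\le a$ then $\Pr[X\ge2a]\le e^{-a/3}$, and if $\E X\ge a$ then $\Pr[X\le a/2]\le e^{-a/8}$.

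\subsection{A rough estimate of $\eta$}

By Lemma~\ref{lem:probe}, a probe in a fresh uniform basis has nonzero readout with probability between $2\eta/3$ and~$\eta$. Let $\ell=\lceil6\ln(4/\delta)\rceil$, and let $N$ be the number of such probes needed to see $\ell$ nonzero readouts. If this has not happened after $\lceil3\ell/\eta_0\rceil$ probes, stop and report $\eta\le\eta_0$. Otherwise put $\theta=\min(1,4\ell/N)$.

The report is always made, correctly, when $\eta=0$. When $\eta>0$, the Chernoff bounds give $\ell/(2\eta)<N\le\lceil3\ell/\eta\rceil$ except with probability $2e^{-\ell/6}\le\delta/2$. In that case a report is correct if made, and otherwise $\eta\le\theta\le8\eta$.

\subsection{Learning the rates}

Assume $\eta\le\theta\le8\eta$. Put $\gamma=\eps/32$ and $r=\lceil1/\theta\rceil$, so that $\gamma\theta\le\eps\eta/4$. Let $M$ be the least power of two with $M\ge64/\gamma^2$; the odd integer $t$ is chosen below. We change steps 1 and~2 as follows.

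In step~1, probe $rtM$ times in each basis. Let each list consist of $0^n$ and the readouts of frequency at least $\gamma\theta/2$. The nonzero readouts in a basis have total frequency below $2\theta$ except with probability $e^{-tM/3}$. When this holds for both bases, $|S|\le(1+4/\gamma)^2\le M$. The string $0^n$ is always a candidate. At most $1/\gamma$ other strings have rate above $\gamma\theta$, and each is missed with probability at most $2e^{-tM\gamma/8}\le2e^{-8t}$.

In step~2, query each $Q_u$ a total of $r$ times, and let $y_u$ be the average answer minus~$1$. By~\eqref{eq:orth} and~\eqref{eq:inv}, $T(B)$ now has mean $p(B)-\ind{B=0^n}$, so we add $1$ to the estimate at~$0^n$. Given $Q_u$, we have $y_u=-2X/r$, where $X$ is binomial with $r$ trials and success probability at most~$\theta$. Therefore
\[
  \E[y_u^2]\le4(\theta^2+\theta/r)\le8\theta^2,
  \qquad\text{and so}\qquad
  \operatorname{Var}T(B)\le8\theta^2/M\le(\gamma\theta)^2/8 .
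\]
As in Lemma~\ref{lem:est}, the median estimate is within $\gamma\theta$ of $p(B)$ except with probability $e^{-t/8}$.

The failure probabilities total $O(1/\eps^2)e^{-t/8}$, which is at most $\delta/2$ for a suitable $t=O(\log\frac2{\eps\delta})$. Barring failure, every string of rate above $\eps\eta$ is a candidate, and all estimates are within $\eps\eta/4$. If step~3 left out such a string, then it and the $\lfloor4/\eps\rfloor$ output strings would all have rates above $\eps\eta/2$. At least $2/\eps$ of them are nonzero, contradicting the definition of~$\eta$. Finally, $m=3rtM=O(\frac1{\eps^2\eta})\cdot\log\frac2{\eps\delta}$, and the running time analysis is unchanged. \qed

\section{A further extension: independent inputs}\label{sec:iid}

This section is not needed for Theorems~\ref{thm:main} and~\ref{thm:mult}. It covers the stricter reading of~\cite[Thm.~1]{FO21} discussed in \S\ref{sec:intro}.

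\begin{proposition}\label{prop:iid}
Theorem~\ref{thm:main} holds with all $mn$ input qubits chosen independently, if we allow $m=O(1/\eps^2)\cdot\log\frac{2n}{\eps\delta}$ and time $O(mn/\eps)$.
\end{proposition}

We cannot repeat a basis here, so we find candidates by the folklore observation that every heavy element of an ordered set is a quantile. To estimate the distribution function we adapt the weights $1,-\frac12$ of~\cite{DRWY12,FO21}.

\begin{proof}
It suffices to find at most $2/\eps$ candidates that include all heavy strings with probability $1-\delta/2$. We can then output them all, with rates estimated by averaging the estimator in~\eqref{eq:inv} over $O(1/\eps^2)\cdot\log\frac2{\eps\delta}$ fresh, independent, uniform queries. Hoeffding and a union bound give the accuracy, and direct evaluation takes time $O(mn/\eps)$.

\emph{The distribution function.}
For a string $\beta$ of length $\ell\le n$, let $F(\beta)=\Pr_{C\sim p}[C_1\cdots C_\ell<\beta]$, in lexicographic order. Given a probe with uniform basis $A$ and readout~$R$, define
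\[
  e_j(b)=(-1)^{A_j\star b+R_j},\qquad
  w_j(b)=\frac{1+3e_j(b)}4,\qquad
  v_j(b)=\bigl(1-w_j(b)\bigr)\sum_{c<b}e_j(c).
\]
By Lemma~\ref{lem:probe} we may write $R=A\star C$, with $C\sim p$ independent of~$A$. Condition on~$C$, so that different coordinates are independent. The mean of $(-1)^{A_j\star d}$ is $1$ if $d=0$ and $-\frac13$ otherwise. Hence $w_j(b)$ has mean $\ind{C_j=b}$. Likewise, for $c\ne b$, the variable
\[
  \bigl(1-w_j(b)\bigr)e_j(c)=\tfrac34\bigl(e_j(c)-(-1)^{A_j\star(b\oplus c)}\bigr)
\]
has mean $\ind{C_j=c}$, so $v_j(b)$ has mean $\ind{C_j<b}$. Averaging over~$C$, we conclude that
\[
  H(\beta)=\sum_{j\le\ell}v_j(\beta_j)\prod_{i<j}w_i(\beta_i)
\]
has mean $F(\beta)$. Each $w_j(\beta_j)$ is $1$ or $-\frac12$, and the $j$th term vanishes in the first case. Since $|v_j|\le\frac92$, we get $|H(\beta)|\le\frac92(1+\frac12+\frac14+\cdots)=9$. Let $\widehat F$ be the average of $H$ over $N$ independent probes.

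\emph{The quantiles.}
For each multiple $z$ of $\eps/2$ in $(0,1]$, build one candidate. Start from the empty string $\beta$, and $n$ times append the largest letter $b$ with $\widehat F(\beta b)\le z$. The letter $0$ always qualifies, since $\widehat F(\beta0)=\widehat F(\beta)$. Keeping the running sum and product in $H$ for each probe, this takes time $O(Nn)$ per candidate.

Let $B$ be heavy. Some value of $z$ lies in $[F(B)+\frac\eps4,\,F(B)+\frac{3\eps}4]$. For every $j$ we have $F(B_1\cdots B_j)\le F(B)\le z-\frac\eps4$, while for every $b>B_j$,
\[
  F(B_1\cdots B_{j-1}b)\ge F(B)+p(B)>z+\tfrac\eps4 .
\]
So this $z$ produces $B$, provided $\widehat F$ is within $\eps/4$ of $F$ at the $4n$ strings $B_1\cdots B_{j-1}b$. Over all heavy $B$, these are at most $4n/\eps$ strings, determined by $p$ alone. By Hoeffding, $N=O(1/\eps^2)\cdot\log\frac{2n}{\eps\delta}$ suffices.
\end{proof}

\section{Final remarks}\label{sec:final}

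Independent uniform inputs force some dependence on~$n$. Suppose the channel applies one fixed Pauli operator, chosen uniformly in advance, and $1\le m\le\log_3n$. A given qubit is prepared along the same axis $a$ in all $m$ experiments with probability $3^{1-m}\ge3/n$. So with probability at least $1-e^{-3}$ this happens to some qubit~$j$. The letters $C_j$ and $C_j\oplus a$ then give identical output states. For $\eps<\frac12$, any learner therefore fails with probability at least $(1-e^{-3})/2>\frac13$.

Population Recovery keeps one advantage: it tolerates heralded measurement failures~\cite[Thm.~3]{FO21}. Our histograms need complete readouts, and we make no claim about that extension.

\end{document}
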